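\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\dm}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\sign}{sign}

\title{Ensembling over Classifiers:\\ the Possible Bias and Variance Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

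\begin{document}
\maketitle

\begin{abstract}
Averaging the logits of independent classifiers conserves their cross-entropy bias, while averaging their probabilities can raise or lower it \citep{gupta}. We determine how far the second phenomenon goes. For every unbounded proper loss that is differentiable and treats the classes alike, the central predictions of the ensembles of sizes $1,\dots,N$ can be prescribed exactly and independently, by an arbitrarily small contamination of the distribution of the members. This holds for probability averaging and for every other unanimous rule whose cross-entropy stays within a constant of that of its best member. It fails for every bounded loss. For probability averaging under the cross-entropy, we then classify the infinite patterns of increases and decreases of the bias: the bias is constant or eventually strictly monotone, and there is no other constraint. We also characterize the possible variance curves and the distributions whose bias is conserved. Finally, we give a condition on the logits under which probability averaging provably reduces the bias.
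\end{abstract}

\section{Introduction}
Under the squared error, the effect of ensembling is fully understood: averaging $n$ independent models keeps the bias and divides the variance by $n$. Classifiers are evaluated with other Bregman divergences, most often the KL divergence. These losses also have a bias-variance decomposition \citep{heskes,pfau}, but its bias is measured at a \emph{central prediction}, which in general differs from the mean prediction.

\citet{gupta} worked out the consequences for ensembles. Averaging in the dual space of the loss conserves the bias and reduces the variance (their Proposition~5.4). Ordinary, or \emph{primal}, averaging reduces the variance of jointly convex divergences (Proposition~5.1), but can move the bias in either direction (Proposition~5.2). The last statement rests on one example, with two classes, two ensemble members and the KL divergence.

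This leaves open how large the change in bias can be, whether it keeps its direction as the ensemble grows, which losses exhibit it, and whether a better rule could keep the robustness of primal averaging while approximately conserving the bias. We answer these questions by studying the bias and the variance as curves indexed by the ensemble size.

\paragraph{Contributions.} Our starting point is that a rare, extreme prediction has a large effect on a primal ensemble only when all members make it. Outliers of different rarities can therefore control different ensemble sizes. We prove the following.
\begin{itemize}[leftmargin=*]
\itemsep0em
\item The central predictions at sizes $1,\dots,N$ can be any $N$ points. This holds for all Legendre divergences on bounded domains and all rules in which no member has a veto. Among losses that treat the classes alike, it holds under arbitrarily small contaminations exactly for the unbounded ones (Theorem~\ref{thm:main}).
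\item Under primal ensembling, every convergent curve can moreover be approximated uniformly over all sizes (Theorem~\ref{thm:tail}). For analytic losses that treat the classes alike, a local version of Theorem~\ref{thm:main} holds exactly when the generator is not a polynomial (Proposition~\ref{prop:local}).
\item For the KL divergence, we find all infinite sign patterns of the increments of the primal bias (Theorem~\ref{thm:patterns}), and all distributions for which this bias is conserved (Proposition~\ref{prop:conserved}).
\item Every finite, positive, strictly decreasing sequence is a primal variance curve. Up to scale, dual variance curves approximate every such sequence (Proposition~\ref{prop:variance}).
\item Under exchangeable logit noise, primal ensembling contracts all gaps between central logits, and so reduces the bias of overconfident models (Proposition~\ref{prop:shrink}).
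\end{itemize}

\section{Related work}
\paragraph{Bias-variance decompositions.} The decomposition is due to \citet{heskes} for the KL divergence and to \citet{pfau} for Bregman divergences. The results of \citet{gupta}, also presented by \citet{adlam}, are the closest to ours. The theory of dual averaging has since been extended to dependent members \citep{wood} and to general proper scores \citep{gruber}, and \citet{kamatsuka} develop minimum-variance estimation under dual unbiasedness. We know of no earlier description of the bias curves of primal ensembles.

\paragraph{Dependence on the ensemble size.} The expected convex loss of an average of exchangeable predictions is nonincreasing in their number \citep{marshall,mattei}; \citet{barczy} extend this to quasi-arithmetic means. \citet{mattei} also prove eventual monotonicity for smooth losses under a local curvature condition, and the Taylor expansion in our Lemma~\ref{lem:tail} is in the same spirit. These results do not apply to the bias, which is a nonlinear function of an expectation, and our Theorem~\ref{thm:patterns} needs no nondegeneracy condition. The idea of designing a whole performance curve appears in \citet{chen}, for the risk of linear regression as a function of the dimension.

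\paragraph{Pooling probabilities.} \citet{raza} compare normalized power means as ensembling rules. The tendency of probability averaging to lower confidence is well known \citep{ranjan,rahaman}; Proposition~\ref{prop:shrink} is a version of it for central predictions.

\section{Bias-variance decomposition}
This section fixes notation and introduces the losses and rules that we study. Throughout the paper, the longer proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Preliminaries}
Let $\X\subset\R^d$ be bounded, open and convex, and let $F:\X\to\R$ be strictly convex and differentiable, hence $C^1$. We write $x^*=\nabla F(x)$ and
\[D[y\|x]=F(y)-F(x)-\scal{x^*}{y-x}.\]
The central prediction $\dm X$ of a random prediction $X$ minimizes $z\mapsto \E D[z\|X]$. For $z\in\X$, we have $\dm X=z$ if and only if $\E X^*=z^*$. In that case, for every label $y$ \citep{pfau},
\[\E D[y\|X]=\underbrace{D[y\|\dm X]}_{\text{bias}}+\underbrace{\E D[\dm X\|X]}_{\text{variance}}.\]

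In classification, $\X$ is the open simplex $\Delta_K$ on $K\ge2$ classes, viewed inside its affine hull, and gradients are vectors whose coordinates sum to zero. The proper loss generated by $F$ is $S(k,x)=-F(x)-\scal{x^*}{e_k-x}$. It is bounded if and only if $\nabla F$ is: indeed $S(k,x)-S(l,x)=x_l^*-x_k^*$, and a bounded gradient makes $F$ bounded. We call $F$ \emph{label-symmetric} if it is invariant under permutations of the classes. The negative entropy is an example. It generates the KL divergence, and $x^*$ is then the centered vector of logits.

\begin{definition}[Fully unbounded generator]
An \emph{escape direction} of $F$ is a limit of $x_j^*/|x_j^*|$ along a sequence with $|x_j^*|\to\infty$. We call $F$ \emph{fully unbounded} if it has escape directions $w_1,\dots,w_r$ whose nonnegative combinations fill $\R^d$.
\end{definition}

\begin{lemma}\label{lem:examples}
The generator $F$ is fully unbounded if $\nabla F$ maps $\X$ onto $\R^d$ (the Legendre case), or if $F$ is label-symmetric and its loss is unbounded.
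\end{lemma}
\begin{proof}
In the first case, every unit vector is an escape direction. In the second, there is an escape direction $w$, and all its permutations are escape directions. They sum to zero, so their nonnegative combinations form a permutation-invariant subspace. A nonzero invariant subspace of sum-zero vectors contains some $e_k-e_l$, as one sees by subtracting a transposed vector from the original. It therefore contains all sum-zero vectors.
\end{proof}

\subsection{Ensembling rules}
An \emph{ensembling rule} is a sequence of Borel maps $\Phi_n:\X^n\to\X$ that are unanimous: $\Phi_n(x,\dots,x)=x$. Given i.i.d.\ members $X_1,X_2,\dots$ with law $\mu$, we set
\[\hat X_n=\Phi_n(X_1,\dots,X_n),\qquad \theta_n(\mu)=\E\hat X_n^*,\]
and we write $B_n$ and $V_n$ for the bias and variance of $\hat X_n$. \emph{Primal} ensembling averages the $X_i$, and \emph{dual} ensembling averages the $X_i^*$.

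\begin{definition}[Veto-free rule]
A rule is \emph{veto-free} if for every $n$ and every compact $L\subset\X$ there is a compact $L'\subset\X$ such that $\Phi_n(x_1,\dots,x_n)\in L'$ whenever at least one $x_i$ lies in $L$.
\end{definition}

Primal ensembling is veto-free, with $L'=\frac1nL+(1-\frac1n)\overline\X$. On the simplex, so is every rule whose cross-entropy is within a constant of that of its best member:
\begin{equation}\label{eq:regret}
-\log\Phi_n(x_1,\dots,x_n)_k\le\min_i\,(-\log x_{i,k})+C_n\qquad\text{for all inputs and all classes }k.
\end{equation}
This covers averages with positive weights, normalized power means of positive order, and the normalized maximum.

An \emph{$\eps$-contamination} of $\mu$ is a law $(1-\eta)\mu+\eta\nu$, where $0\le\eta\le\min(\eps,1)$ and $\nu$ is a finitely supported law on $\X$. Compact supports are always understood to lie inside $\X$.

\section{Ensembles under general divergences}
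We first treat finitely many sizes and a general rule, and then all sizes at once for primal ensembling.

\subsection{Veto-free ensembling}
The effect of one outlier can be computed up to an error that does not depend on where the outlier lies.

\begin{lemma}\label{lem:outlier}
Fix a veto-free rule, a size $n$ and a compact $L\subset\X$. There is a constant $C$ such that, for all laws $\mu$ on $L$, all $x\in\X$ and all $q\in[0,1]$,
\[\big|\theta_n\big((1-q)\mu+q\delta_x\big)-\theta_n(\mu)-q^nx^*\big|\le Cq.\]
\end{lemma}
\begin{proof}
Draw each member from $\delta_x$ with probability $q$, and from $\mu$ otherwise. The event that all members come from $\delta_x$ contributes $q^nx^*$ to $\theta_n$. The event that none does contributes $(1-q)^n\theta_n(\mu)$. The remaining event has probability at most $nq$, and on it $\hat X_n\in L'$. So $C=2n\max_{L'}|\nabla F|$ works.
\end{proof}

If $q$ is small and $q^m|x^*|$ is of order one, the outlier shifts $\theta_m$ by a chosen amount and barely affects larger sizes. Its effect on smaller sizes is huge, but much rarer outliers can repair that afterwards. Two elementary facts make this scheme exact.
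\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If the nonnegative combinations of $w_1,\dots,w_r$ fill a Euclidean space, then $v=\sum_i\lambda_i(v)w_i$ for continuous functions $\lambda_i\ge0$ with $\lambda_i(v)=O(|v|)$. To see this, fix such a combination for each signed basis vector, and split the coordinates of $v$ into positive and negative parts.
\item If $\Psi$ is continuous on the closed ball of radius $\rho$ around $v^0$, and $|\Psi(v)-v|\le\rho$ there, then $\Psi$ takes the value $v^0$. This is Brouwer's fixed point theorem for $v\mapsto v^0+v-\Psi(v)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $F$ be fully unbounded and let the rule be veto-free. For every compactly supported law $\mu$, every $\eps>0$, every $N$ and all $z_1,\dots,z_N\in\X$, there is an $\eps$-contamination of $\mu$ under which
\[\dm\hat X_n=z_n\qquad\text{for } n=1,\dots,N.\]
For a label-symmetric $F$, this conclusion holds if and only if the loss is unbounded.
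\end{theorem}
\begin{proof}
Let $w_1,\dots,w_r$ be escape directions as in the definition. Let $\mathcal B\subset(\R^d)^N$ be the closed unit ball around $v^0=(z_1^*,\dots,z_N^*)$, and put $\delta=\min(\eps,1)/(rN^2)$.

We build laws $\mu_v$, for $v\in\mathcal B$, starting from $\mu_v=\mu$. At every step, $\mu_v$ is a mixture of $\mu$ and finitely many point masses. The locations do not depend on $v$, and the weights are continuous in $v$. Hence all the $\mu_v$ live on one compact set, and $\theta_n(\mu_v)$, a polynomial in the weights, is continuous in $v$.

We treat the sizes in the order $m=N,N-1,\dots,1$. At the start of stage $m$, use (F1) to write
\[v_m-\theta_m(\mu_v)=\sum\nolimits_{i=1}^r\lambda_i(v)w_i,\]
with $\lambda_i$ continuous and $0\le\lambda_i\le M$ on $\mathcal B$ for some $M$. For $i=1,\dots,r$ in turn, choose a point $x\in\X$ and make the update
\[\mu_v\leftarrow(1-q(v))\mu_v+q(v)\delta_x,\qquad q(v)=\big(\lambda_i(v)/|x^*|\big)^{1/m}.\]
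By Lemma~\ref{lem:outlier}, this changes $\theta_m$ by $\lambda_i(v)x^*/|x^*|$, up to an error of at most $Cq(v)$. For $m<n\le N$, it changes $\theta_n$ by at most $(C+M)q(v)$. The constant $C$ depends on the earlier outliers, but not on $x$ or $v$. We can therefore take $|x^*|$ so large, and $x^*/|x^*|$ so close to $w_i$, that for all $v\in\mathcal B$:
\begin{itemize}
\itemsep0em
\item $q(v)\le\delta$;
\item the change in $\theta_m$ is within $\delta$ of $\lambda_i(v)w_i$;
\item the change in $\theta_n$ is at most $\delta$ for $m<n\le N$.
\end{itemize}

After stage $m$ we have $|\theta_m(\mu_v)-v_m|\le r\delta$, and each later stage adds at most $r\delta$ to this error. In the end, $\Psi(v)=(\theta_n(\mu_v))_{n\le N}$ satisfies $|\Psi(v)-v|\le rN^2\delta\le1$. By (F2), $\Psi(v)=v^0$ for some $v$. The outliers of this $\mu_v$ have total weight at most $rN\delta\le\eps$, which proves the first claim.

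For label-symmetric $F$, an unbounded loss suffices by Lemma~\ref{lem:examples}. If instead $|\nabla F|\le M$, a coupling shows that an $\eps$-contamination changes $\theta_n$ by at most $2Mn\eps$. The conclusion then fails for small $\eps$, even at any single size.
\end{proof}

Taking $z_n$ to put probability $e^{-b_n}$ on the true class gives the following strengthening of Proposition~5.2 of \citet{gupta}.

\begin{corollary}\label{cor:kl}
Consider the KL divergence, a one-hot label, and any rule satisfying \eqref{eq:regret}. For all $b_1,\dots,b_N>0$, some finitely supported law has $B_n=b_n$ for $n=1,\dots,N$.
\end{corollary}

Thus dual ensembling's guarantee on the bias cannot be combined with \eqref{eq:regret}, even approximately: under \eqref{eq:regret}, the biases at any finite set of sizes place no restriction on the bias at another size.

\begin{remark}
The expected cross-entropy $B_n+V_n$ of a primal ensemble is nonincreasing. Every rise in the bias is therefore offset by a fall in the variance, and large oscillations require a large variance.
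\end{remark}

\subsection{Primal ensembling}
For primal ensembling, the convexity of $F$ also controls the effect of the outliers on all sizes beyond $N$.

\begin{theorem}\label{thm:tail}
Let $F$ be fully unbounded, and use primal ensembling. The contamination $\mu'$ in Theorem~\ref{thm:main} can be chosen so that $R_n=\theta_n(\mu')-\theta_n(\mu)$ satisfies $|R_n|\le\eps$ for all $n>N$. If $F$ is $C^\infty$, we can also require $n^2|R_{n+1}-R_n|\le\eps$ for all $n>N$.

Consequently, if $z_n\to z_\infty$ in $\X$, then for all $N$ and $\eps>0$ some finitely supported law satisfies
\[\dm\hat X_n=z_n\quad(n\le N),\qquad\sup\nolimits_{n\ge1}|\theta_n-z_n^*|\le\eps.\]
\end{theorem}

Convergence cannot be dropped, since $\theta_n\to(\E X)^*$ for every compactly supported law.

Extreme predictions are needed only to make the effect large. The next result uses nearly uniform predictions, and it covers bounded losses such as the spherical score.

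\begin{proposition}\label{prop:local}
Let $F$ be label-symmetric and real-analytic on $\Delta_K$, let $o$ be the uniform prediction, and use primal ensembling.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\itemsep0em
\item If $F$ is a polynomial of degree $r$, then $\theta_n(\mu)$ is a polynomial in $1/n$ of degree at most $r-2$.
\item Otherwise, for every $N$ and every neighborhood $O$ of $o$, all tuples $(z_1,\dots,z_N)$ close enough to $(o,\dots,o)$ are of the form $(\dm\hat X_n)_{n\le N}$ for a finitely supported law on $O$.
\end{enumerate}
\end{proposition}

\section{Ensembles under the KL divergence}
We now specialize to the KL divergence, and assume that $\E|\log X_k|<\infty$ for each class $k$. Labels may lie in the closed simplex. With $\ell_{n,k}=\E\log\hat X_{n,k}$ and $\lse(u)=\log\sum_ke^{u_k}$, the definitions give
\begin{equation}\label{eq:kl}
\dm\hat X_n=\softmax(\ell_n),\qquad B_n=\lse(\ell_n)-\scal y{\ell_n}+\sum\nolimits_ky_k\log y_k,\qquad V_n=-\lse(\ell_n).
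\end{equation}

\subsection{Bias curves}
Corollary~\ref{cor:kl} might suggest that the primal bias can oscillate forever. It cannot. It also cannot change for a while and then stay constant.

\begin{theorem}\label{thm:patterns}
Use primal ensembling, and fix $K\ge2$ and a one-hot label. A sequence $(s_n)_{n\ge1}$ in $\{-1,0,1\}$ satisfies
\[s_n=\sign(B_{n+1}-B_n)\qquad\text{for all }n\ge1\]
for some law if and only if it is identically $0$, eventually $1$, or eventually $-1$. Finitely supported laws suffice. The ``only if'' part also holds for arbitrary labels, and for the average bias over any finite test set.
\end{theorem}

The proof also identifies the laws for which primal ensembling conserves the bias for every label, as dual ensembling does.

\begin{proposition}\label{prop:conserved}
Under primal ensembling, the following are equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=*]
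\itemsep0em
\item $\dm\hat X_n$ takes the same value for infinitely many $n$;
\item $\dm\hat X_n=\E X$ for all $n\ge1$;
\item the $K$ variables $X_k/\E X_k$ have the same law.
\end{enumerate}
\end{proposition}

For $K=2$, comparing variances shows that (c) holds exactly when $X$ is constant or its law is invariant under swapping the classes.

The finiteness of the test set in Theorem~\ref{thm:patterns} is essential. With countably many inputs, an entire infinite curve can be matched exactly, although we obtain no bound on the average variance.

\begin{corollary}\label{cor:countable}
Let $(b_n)$ be any positive sequence with a positive limit, and fix a one-hot label. There are finitely supported laws whose primal biases $B^{(j)}_n$ satisfy $\sum_{j\ge1}2^{-j}B_n^{(j)}=b_n$ for all $n$.
\end{corollary}
\begin{proof}
The bias is a Lipschitz function of $\theta_n$. By Theorem~\ref{thm:tail}, every positive sequence with a positive limit is thus a uniform limit of convergent bias curves. Start from $r^{(1)}=b$, choose $B^{(j)}$ uniformly within $2^{-j-1}\inf b$ of $r^{(j)}$, and set $r^{(j+1)}=2r^{(j)}-B^{(j)}$. The sequences $r^{(j)}$ are convergent and stay within $\frac12\inf b$ of $b$, so the construction continues. Let $J\to\infty$ in $b=\sum_{j\le J}2^{-j}B^{(j)}+2^{-J}r^{(J+1)}$.
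\end{proof}

\subsection{Variance curves}
Both kinds of ensembling reduce the variance. When the number of classes is unrestricted, neither statement can be supplemented by a rate of decay or by a law of diminishing returns.

\begin{proposition}\label{prop:variance}
Let $N\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\itemsep0em
\item A tuple $(v_1,\dots,v_N)$ is the primal variance curve of a nonconstant prediction if and only if $v_1>\dots>v_N>0$. It suffices to use $N+1$ classes.
\item Dual variance curves are nonincreasing. Conversely, for all $v_1\ge\dots\ge v_N\ge0$ and $\delta>0$, there are $T>0$ and a law on some $\Delta_K$ whose dual variances satisfy $|V_n/T-v_n|\le\delta$ for $n\le N$.
\end{enumerate}
\end{proposition}

\subsection{A condition for bias reduction}
\citet{gupta} observe that primal ensembling lowers the bias of deep networks. By the results above, any explanation must use structure in the law of the members. One sufficient structure is that the randomness of training affects the logits of all classes alike.

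\begin{proposition}\label{prop:shrink}
Let $X=\softmax(a+Z)$, where $a_1\ge\dots\ge a_K$ and the coordinates of $Z$ are integrable and exchangeable. Under primal ensembling, for every $n$,
\[0\le\ell_{n,k}-\ell_{n,l}\le a_k-a_l\qquad(k<l).\]
Suppose also that $p=\dm\hat X_n$ is at least as confident as the label, in the sense that $\sum_{k\le j}p_k\ge\sum_{k\le j}y_k$ for all $j$. Then $B_n\le B_1-\kl[p\|\dm X]$. In contrast, $B_n\ge B_1$ for the label $y=e_1$.
\end{proposition}

\section{Conclusion and Future Work}
Under a fully unbounded loss, the central predictions of veto-free ensembles obey no relation across finitely many sizes. For primal ensembling under the cross-entropy, the signs of the increments of the bias obey exactly one constraint, and it concerns only their tail. The variance decreases, but may do so along any finite curve. The reduction in bias seen in practice must therefore come from properties of trained models, such as those in Proposition~\ref{prop:shrink}.

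Two questions remain. For generators that are not label-symmetric, we have only a sufficient condition for the conclusion of Theorem~\ref{thm:main}. We also have not determined the smallest variance that is compatible with a given bias curve.

\appendix
\section{Proofs}\label{app:proofs}
Ensembles are primal unless stated otherwise. The mean of a law $\nu$ is denoted by $\bar\nu$.

\subsection{General divergences}
\begin{lemma}\label{lem:tail}
Fix a compact $L\subset\X$, an integer $m\ge1$ and $M>0$. Let $\mu$ be a law on $L$, and let $\mu'=(1-q)\mu+q\delta_x$ with $q^m|x^*|\le M$. Put $R_n=\theta_n(\mu')-\theta_n(\mu)$. Then $\sup_{n>m}|R_n|\to0$ as $q\to0$, uniformly in $\mu$ and $x$. If $F$ is $C^\infty$, the same holds for $\sup_{n>m}n^2|R_{n+1}-R_n|$.
\end{lemma}
\begin{proof}
We may assume that $L$ is convex and that $0<q\le1/16$. Constants $C$ depend only on $F$, $L$, $m$ and $M$.

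\emph{A gradient bound.} Choose $\rho>0$ so that the closed $\rho$-neighborhood $L_\rho$ of $L$ lies in $\X$. Let $z=(1-t)u+tx$, with $u\in L$ and $0\le t\le1-1/n$. The closed ball of radius $\rho/n$ around $z$ lies in $(1-t)L_\rho+tx$. Since $F(x)\le F(u)+\scal{x^*}{x-u}$, convexity gives $F\le C(1+|x^*|)$ on this ball. Also, $F$ lies above a tangent plane, so it is bounded below on the bounded set $\X$. If $z^*\ne0$, then
\[\frac\rho n|z^*|\le F\Big(z+\frac\rho n\frac{z^*}{|z^*|}\Big)-F(z)\le C(1+|x^*|).\]
Under $\mu'$, the ensemble is either such a point $z$ or $x$ itself. Hence $|\hat X_n^*|\le Cnq^{-m}$ almost surely.

\emph{Truncation.} The compact set $L''=\frac12L+\frac12\overline\X\subset\X$ is a neighborhood of $L$. Let $h:\R^d\to\R^d$ be continuous, compactly supported and equal to $\nabla F$ on $L''$, and take $h$ smooth if $F$ is. Let $\psi_n(\nu)=\E h(\hat X_n)$ for members with law $\nu$. Then $\theta_n(\mu)=\psi_n(\mu)$. Under $\mu'$, the ensemble lies in $L''$ unless more than half of the members are outliers, which has probability at most $2^nq^{n/2}$. For $n\ge2m$, it follows that
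\begin{equation}\label{eq:trunc}
|\theta_n(\mu')-\psi_n(\mu')|\le Cn2^nq^{n/2-m}\le C16^m\,n2^{-n}.
\end{equation}

\emph{Large sizes.} By Chebyshev's inequality and uniform continuity, $\psi_n(\nu)\to h(\bar\nu)$ uniformly over all laws $\nu$ on $\X$. If $h$ is smooth, expand it to order four at $\bar\nu$. The second and third central moments of $\hat X_n$ are those of $\nu$ divided by $n$ and $n^2$, respectively. The fourth ones are bounded constants times $n^{-2}$, up to $O(n^{-3})$. Finally, $\E|\hat X_n-\bar\nu|^5=O(n^{-5/2})$ by Hoeffding's inequality. Uniformly in $\nu$, we obtain
\[\psi_n(\nu)=h(\bar\nu)+\frac{A_1(\nu)}n+\frac{A_2(\nu)}{n^2}+O(n^{-5/2}),\qquad A_1(\nu)=\frac12\sum_{i,j}\operatorname{Cov}(\nu)_{ij}\,\partial_i\partial_jh(\bar\nu),\]
with $A_2$ bounded. In particular, uniformly in $\nu$,
\begin{equation}\label{eq:slope}
n^2\big(\psi_{n+1}(\nu)-\psi_n(\nu)\big)\to-A_1(\nu).
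\end{equation}
The means and covariances of $\mu$ and $\mu'$ differ by $O(q)$. Together with \eqref{eq:trunc}, this shows that for each $\delta>0$ there are $n_1$ and $q_1>0$ such that $|R_n|\le\delta$ for $n\ge n_1$ and $q\le q_1$. In the smooth case, the same holds for $n^2|R_{n+1}-R_n|$.

\emph{Remaining sizes.} For the finitely many $n$ with $m<n\le n_1$, Lemma~\ref{lem:outlier} gives $|R_n|\le q^{n-m}M+O(q)=O(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Each of the $rN$ updates in the proof of Theorem~\ref{thm:main} has $q(v)^m|x^*|\le M$ with $m\le N$. The bound $M$ and the current compact support are fixed before $x$ is chosen, and $\sup_vq(v)\to0$ as $|x^*|\to\infty$. By Lemma~\ref{lem:tail}, we may also require each update to contribute at most $\eps/(rN)$ to the suprema over $n>N$. The triangle inequality gives the first claim.

For the consequence, enlarge $N$ until $|z_n^*-z_\infty^*|\le\eps/2$ for all $n>N$. Then apply the first claim to $\mu=\delta_{z_\infty}$, with $\eps/2$ in place of $\eps$.
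\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
(a) Expand a monomial of degree $j\ge1$ in $\hat X_n$, and group the terms by the pattern of equal member indices. Its expectation is a linear combination of the numbers $n(n-1)\cdots(n-i+1)/n^j$, for $1\le i\le j$. These are polynomials in $1/n$ of degree at most $j-1$. Since $\nabla F$ has degree $r-1$, the claim follows.

(b) By symmetry, $o^*=0$. For sum-zero vectors $u$ in a small ball with $o+u\in O$, let
\[G(u)=\big(n\nabla F(o+u/n)\big)_{n\le N}\in(\R^d)^N.\]
The sum of $G$ over all permutations of $u$ is zero, so the nonnegative combinations of the vectors $G(u)$ form a subspace. Let $(c_n)_{n\le N}$ be orthogonal to it. Write $F(o+u)=\sum_jF_j(u)$, with $F_j$ homogeneous of degree $j$. The terms of degree $j-1$ in $\scal c{G(u)}=0$ give
\[\Big\langle\sum\nolimits_nn^{2-j}c_n,\ \nabla F_j(u)\Big\rangle=0\qquad\text{for all }u.\]
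If $j\ge1$ and $F_j\ne0$, the directions along which $F_j$ is constant form a proper permutation-invariant subspace. This subspace is zero, by the proof of Lemma~\ref{lem:examples}. As $F$ is analytic and not a polynomial, we get $\sum_nn^{2-j}c_n=0$ for infinitely many $j$. The first nonzero $c_n$ would dominate this sum as $j\to\infty$, so $c=0$.

Hence the nonnegative combinations of finitely many vectors $G(u_i)$ fill $(\R^d)^N$. For small $v$, write $v=\sum_i\lambda_i(v)G(u_i)$ by (F1). Let $\mu_v$ put mass $\lambda_i(v)$ at $o+u_i$, and the remaining mass at $o$. Two or more members differ from $o$ with probability $O(|v|^2)$, so $(\theta_n(\mu_v))_{n\le N}=v+O(|v|^2)$. For small $\rho$, (F2) now applies on the ball of radius $\rho$ around any $v^0$ with $|v^0|\le\rho$.
\end{proof}

\subsection{The KL divergence}
Let $\mathcal A$ be the space of functions $f$ that are real-analytic on a neighborhood of $[0,\infty)$ and satisfy $\|f\|=\int_0^\infty e^{-s}|f(s)|\,ds<\infty$. Write $\tilde f(n)=\int_0^\infty e^{-ns}f(s)\,ds$. The first lemma below is a form of the classical integral representation of the logarithm \citep[see][]{merhav}. The second uses standard arguments from Borel summation. We prove both.

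\begin{lemma}\label{lem:laplace}
Let $U_1,U_2,\dots$ be i.i.d.\ copies of a variable $U\in(0,1)$ with $\E|\log U|<\infty$. There is $f\in\mathcal A$, which determines the law of $U/\E U$, such that
\[\E\log\frac{U_1+\dots+U_n}n=\log\E U+\tilde f(n)\qquad(n\ge1).\]
\end{lemma}
\begin{proof}
The function $\kappa(t)=-\log\E e^{-tU}$ is real-analytic and concave on $\R$, with $\kappa'>0$, $\kappa(0)=0$ and $\kappa(\infty)=\infty$. Let $\tau$ be its inverse. Then $w(s)=\log(s/\tau(s))$ is real-analytic near $[0,\infty)$ and nonincreasing, and $w(0)=\log\E U$.

Let $S_n=U_1+\dots+U_n$, and let $W$ be an independent standard exponential variable. Since $\Pr(W/S_n>t)=e^{-n\kappa(t)}$, the variables $W/S_n$ and $\tau(W/n)$ have the same law. All logarithms below are integrable, because $U_1\le S_n\le n$. By Tonelli's theorem,
\[\E\log\frac{S_n}n=\E\log\frac Wn-\E\log\frac W{S_n}=\E\,w(W/n)=w(0)+\int_0^\infty e^{-ns}w'(s)\,ds.\]
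Take $f=w'\le0$. The case $n=1$ shows that $\|f\|<\infty$. Finally, $f$ determines $w-w(0)$, hence $(\E U)\tau$, hence its inverse $t\mapsto\kappa(t/\E U)$. This gives the Laplace transform of $U/\E U$.
\end{proof}

\begin{lemma}\label{lem:entire}
Let $f_1,\dots,f_r\in\mathcal A$, and let $H$ be an entire function on $\mathbb C^r$ with real Taylor coefficients. Then the sequence $u_n=H(\tilde f_1(n),\dots,\tilde f_r(n))$, $n\ge1$, is constant or eventually strictly monotone.
\end{lemma}
\begin{proof}
Write $H(\zeta)=\sum_\alpha c_\alpha\zeta^\alpha$. For $\alpha\ne0$, let $f^{\star\alpha}$ be the convolution on $[0,\infty)$ of $\alpha_i$ copies of each $f_i$. The norm $\|\cdot\|$ is submultiplicative under convolution, so $\chi=\sum_{\alpha\ne0}c_\alpha f^{\star\alpha}$ converges in this norm, and $u_n=c_0+\tilde\chi(n)$.

We claim that $\chi\in\mathcal A$. Given $T>0$, the $f_i$ extend holomorphically to a bounded convex complex neighborhood $O$ of $[0,T]$, on which they are bounded by some $M$. The formula $(f\star g)(s)=s\int_0^1f(ts)g((1-t)s)\,dt$ extends their convolutions to $O$. By induction,
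\[|f^{\star\alpha}(s)|\le M^{|\alpha|}\frac{|s|^{|\alpha|-1}}{(|\alpha|-1)!}\le M^{|\alpha|}e^{|s|}\qquad(s\in O).\]
As $H$ is entire, the series for $\chi$ converges uniformly on $O$, which proves the claim.

If $\chi=0$, then $u_n$ is constant. Otherwise, analyticity gives $\chi(s)=\gamma s^j+O(s^{j+1})$ near $0$, for some $j\ge0$ and $\gamma\neq0$. Then
\[u_{n+1}-u_n=-\int_0^\infty e^{-ns}(1-e^{-s})\chi(s)\,ds=-\gamma\,(j+1)!\,n^{-j-2}+O(n^{-j-3}),\]
because the range $s\ge1$ contributes at most $e^{-(n-1)}\|\chi\|$. So the increments eventually have a fixed nonzero sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
\emph{Necessity.} By \eqref{eq:kl}, $e^{B_n}$ is a positive constant times $\sum_k\exp(\ell_{n,k}-\scal y{\ell_n})$, an entire function of $\ell_n$. By Lemma~\ref{lem:laplace}, $\ell_{n,k}=\log\E X_k+\tilde f_k(n)$ with $f_k\in\mathcal A$. Lemma~\ref{lem:entire} shows that $B_n$ is constant or eventually strictly monotone. For a finite test set, apply that lemma to the product of the functions $e^{B_n}$ over all inputs.

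\emph{Sufficiency.} A constant prediction gives the zero sequence. Suppose that $s_n$ is eventually equal to $\sigma\in\{-1,1\}$, and let the label be $e_1$. Then $B_n=\varphi(\theta_n)$, where $\varphi(u)=\lse(u)-u_1$ has gradient $\softmax(u)-e_1$.

Let $\mu$ be uniform on the two points $p\pm\eta(e_1-e_2)$, with $p\in\Delta_K$ and $\eta>0$ small. Then $\theta_n(\mu)\to p^*$. By \eqref{eq:slope}, $n^2(\theta_{n+1}(\mu)-\theta_n(\mu))$ tends to the centered version $g$ of the vector $(\operatorname{Var}(X_k)/(2p_k^2))_k$. We have
\[c:=\scal{\nabla\varphi(p^*)}g=\frac{\eta^2}2\Big(\frac{p_1-1}{p_1^2}+\frac1{p_2}\Big).\]
If $p_1$ is small and the other coordinates are equal, then $c<0$. If $p_2$ is small and the other coordinates are equal, then $c>0$. Fix $p$ and $\eta$ with $\sign c=\sigma$, and put $b=-\log p_1>0$.

Let $\mu'$ be any contamination that satisfies both tail bounds of Theorem~\ref{thm:tail}. By the mean value theorem, its biases satisfy
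\[n^2(B_{n+1}-B_n)=\big\langle\nabla\varphi(\xi_n),\,n^2(\theta_{n+1}(\mu')-\theta_n(\mu'))\big\rangle\]
for some $\xi_n$ between $\theta_n(\mu')$ and $\theta_{n+1}(\mu')$. If $N$ is large in terms of $\mu$ and $\eps$, then for all $n>N$ the point $\xi_n$ is within $2\eps$ of $p^*$, and the second factor is within $2\eps$ of $g$. We can therefore fix $\eps$, and then $N$, so that every such $\mu'$ satisfies
\[\sign(B_{n+1}-B_n)=\sigma\quad(n>N),\qquad b/2<B_{N+1}<2b,\]
and so that $s_n=\sigma$ for all $n\ge N$.

Set $b_N=b/2$ if $\sigma=1$, and $b_N=2b$ if $\sigma=-1$. Going backwards, set $b_n=2^{-s_n}b_{n+1}$ for $n<N$. Theorem~\ref{thm:tail} provides such a $\mu'$ with $B_n=b_n$ for all $n\le N$. It is finitely supported and has the required signs at all sizes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conserved}]
Under (c), the difference $\ell_{n,k}-\log\E X_k$ does not depend on $k$, which gives (b). Clearly (b) implies (a). Under (a), for any two classes the sequence $\tilde f_k(n)-\tilde f_l(n)$ takes one value infinitely often. The last step of the proof of Lemma~\ref{lem:entire}, with $\chi=f_k-f_l$, forces $f_k=f_l$. Lemma~\ref{lem:laplace} then gives (c).
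\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Monotonicity follows from the leave-one-out argument used by \citet{mattei}: a mean of $n+1$ terms is the average of the $n+1$ means that omit one term.

(a) This identity and Jensen's inequality give $\ell_{n+1,k}\ge\ell_{n,k}$, strictly if the coordinate $X_k$ is not constant. By \eqref{eq:kl}, $V_n>V_{n+1}\ge0$ for all $n$.

Conversely, let $v$ range over a small closed ball around the target, inside the open cone $v_1>\dots>v_N>0$. Define $p\in\Delta_{N+1}$ by $p_1+\dots+p_n=e^{-v_n}$ for $n\le N$, and let $q>0$ be small. For $2\le k\le N+1$, obtain $x^{(k)}$ from $p$ by lowering the $k$th coordinate to $\exp(-q^{1/2-k})$ and moving the surplus to class $1$. Let $X$ equal each $x^{(k)}$ with probability $q$, and $p$ otherwise.

We always have $\hat X_{n,1}\ge p_1$. For $k\ge2$, we have $\hat X_{n,k}\ge p_k/n$ unless all members equal $x^{(k)}$. Uniformly in $v$ and $n\le N$, this gives
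\[\ell_{n,1}=\log p_1+O(q),\qquad\ell_{n,k}=\log p_k-q^{n+1/2-k}+O(q)\quad(k\ge2).\]
As $q\to0$, $e^{\ell_{n,k}}$ tends to $p_k$ if $k\le n$, and to $0$ if $k>n$. Hence $V_n\to v_n$ uniformly on the ball. For fixed $q$ the variances are continuous in $v$, so (F2) concludes.

(b) Let the members have logit vectors $\zeta_i$, with average $\bar\zeta_n$. The dual variance is $V_n=\E\lse(\bar\zeta_n)-\lse(\E\zeta_1)$, which is nonincreasing because $\lse$ is convex.

For the converse, take an integer $M>N$. Use a class $0$, and one class for each set $S\subset\{1,\dots,M\}$ with $1\le|S|\le N$. A member draws $I$ uniformly from $\{1,\dots,M\}$. It gives logit $0$ to class $0$, and logit $Tv_{|S|}-A\,\mathbf 1\{I\notin S\}$ to class $S$. Let $J_n$ be the number of distinct values of $I$ among $n\le N$ members. As $A\to\infty$, we have $\lse(\E\zeta_1)\to0$ and
\[V_n\to\E\log\Big(1+\sum_{m=J_n}^N\binom{M-J_n}{m-J_n}e^{Tv_m}\Big).\]
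Divided by $T$, this limit tends to $\E v_{J_n}$ as $T\to\infty$. In turn, $\E v_{J_n}\to v_n$ as $M\to\infty$. It remains to choose $M$, $T$ and $A$ large, in this order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
Fix $k<l$, and put $\alpha=e^{a_k}\ge\beta=e^{a_l}$. For one member, condition on the other noise coordinates and on the unordered pair $\{e^{Z_k},e^{Z_l}\}=\{u,v\}$, with $u\ge v$. By exchangeability, both assignments of the pair are equally likely. Put
\[\rho=\sum\nolimits_{j\ne k,l}e^{a_j+Z_j},\qquad P=\alpha u+\beta v+\rho,\qquad Q=\alpha v+\beta u+\rho,\]
so that $P\ge Q$. Then $X_k/\alpha$ is uniform on $\{u/P,v/Q\}$, and $X_l/\beta$ is uniform on $\{u/Q,v/P\}$.

Since $\alpha Q\ge\beta P$, we have $\alpha u/P\ge\beta u/Q$. Clearly $\alpha v/Q\ge\beta v/P$ as well. Thus $X_k$ stochastically dominates $X_l$, and $\ell_{n,k}\ge\ell_{n,l}$.

The two pairs have the same product, and the first lies in the interval $[v/P,u/Q]$ spanned by the second. Hence every convex function has an expectation at $\log(X_k/\alpha)$ that is no larger than at $\log(X_l/\beta)$. The function $\lse$ on $\R^n$ is convex in each argument, and the members are independent. Replacing one member at a time gives $\ell_{n,k}-a_k\le\ell_{n,l}-a_l$.

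Finally, the $\E Z_k$ are all equal, so $\dm X=\softmax(a)$ and
\[B_1-B_n=\kl[p\|\dm X]+\scal{p-y}{a-\ell_n}.\]
We have shown that $a_k-\ell_{n,k}$ is nonincreasing in $k$. If the partial sums of $p-y$ are nonnegative, summation by parts shows that the inner product is nonnegative. For $y=e_1$, we have $B_n=\log\sum_ke^{\ell_{n,k}-\ell_{n,1}}\ge\log\sum_ke^{a_k-a_1}=B_1$.
\end{proof}

\end{document}
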